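\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[Optimal control of an HIV model from one inequality]{Optimal
control of an HIV model with trilinear immune growth:
existence and characterization from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We revisit the optimal treatment problem of Allali, Harroudi and Torres
for a model of the human immunodeficiency virus (HIV) with five
compartments, two bounded controls and a quadratic treatment cost.
They obtain an optimal control pair from the Fleming--Rishel existence
theorem, and the optimality system from Pontryagin's principle.
We give a short direct proof of both results, for all nonnegative
parameters and initial data, all positive cost weights and every finite
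horizon. First, the solutions are bounded uniformly in the control.
Next, one inequality shows that a nearly optimal control is close in
$L^2$ to the Lipschitz function given by the right-hand side of the
control formula. Finally, existence follows from the Arzel\`a--Ascoli
theorem, and the optimality system is the same inequality read at an
optimal control.
\end{abstract}

\maketitle


\section{Introduction}
\label{sec:1}

The human immunodeficiency virus (HIV) infects the CD4$^+$ T cells that
coordinate the adaptive immune response. Cytotoxic T lymphocytes (CTLs)
and antibodies therefore depend on the very cells that the virus
depletes. Differential equation models of the infection are surveyed in
\cite{NowakMay}. Drug schedules were optimized in \cite{KLS}, the CTL
response was made part of the objective in \cite{CRS}, and an
intracellular delay was treated in \cite{AHT18}. In \cite{AHT}, Allali,
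Harroudi and Torres let both the CTLs and the antibodies proliferate in
proportion to the healthy cells. With therapy, their model reads
\begin{equation}
\label{state}
\left\{
\begin{aligned}
x' &= \lambda-dx-\beta(1-u_1)xv,\\
y' &= \beta(1-u_1)xv-ay-pyz,\\
v' &= aN(1-u_2)y-\mu v-qvw,\\
z' &= cxyz-hz,\\
w' &= gxvw-\alpha w,
\end{aligned}
\right.
\end{equation}
with
\begin{equation}
\label{initial}
(x,y,v,z,w)(0)=(x_0,y_0,v_0,z_0,w_0).
\end{equation}
The unknowns are the concentrations of healthy cells ($x$), infected
cells ($y$), free virus ($v$), CTLs ($z$) and antibodies ($w$). The
constants $d,a,\mu,h,\alpha$ are their decay rates, $\lambda$ is the
supply of healthy cells, $\beta$ is the infection rate, and $N$ is the
burst size. The immune response clears the infection at rates $p,q$ and
is activated at rates $c,g$. One drug prevents new infections with
efficacy $u_1$, and the other inhibits virus production with efficacy
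$u_2$. The pair $u=(u_1,u_2)$ ranges over
\[
U=\bigl\{u\colon[0,t_f]\to[0,1]^2 : u \text{ is measurable}\bigr\}.
\]
As in \cite{AHT}, we assume throughout that all parameters and initial
values are nonnegative and that $0<t_f<\infty$.

The two theorems of \cite{AHT} concern an objective that rewards healthy
cells and immunity and charges a positive quadratic cost for each drug.
Theorem~4.1 there states that an optimal pair exists, and is deduced
from the existence theorem of Fleming and Rishel \cite{FR}. Theorem~4.2
expresses every optimal pair through adjoint variables, and is deduced
from Pontryagin's principle \cite{PMP}. The usual way to avoid these
general theorems still takes two separate arguments. Existence comes
from the direct method, which needs weak compactness of $U$, passage to
the weak limit in the state equation, and weak semicontinuity of the
cost. The necessary conditions come from a first variation; see, e.g.,
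\cite{LW}.

Here we prove both theorems, at full strength, with one computation.
The control formula of \cite{AHT} is a fixed point equation $u=Tu$. We
show that
\[
\|u-Tu\|_{L^2}^2\le \mathrm{const}\cdot\Bigl(\sup_U J-J(u)\Bigr)
\qquad\text{for every }u\in U,
\]
where $J$ is the objective. At an optimal control, this is the
characterization. Along a maximizing sequence, it gives existence,
because the functions $Tu$ have a common Lipschitz constant. Beyond
calculus, we use only local solvability of differential equations,
Gronwall's lemma and the Arzel\`a--Ascoli theorem.

The ingredients have a history. Writing an increment of $J$ through the
Hamiltonian goes back to Rozonoer \cite{Roz}. The map $T$ is one step of
the forward--backward sweep \cite{LW}, and our estimate of the gain is
the standard one for gradient projection \cite{Ber}. Estimates of this
kind are used to prove convergence of algorithms in \cite{SS,LCTE,KCG}.
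In particular, Katz, Cal\`a Campana and Giordano
\cite[Propositions~5--7]{KCG} obtain in this way, by a weak limit, a
control satisfying the first-order conditions. Deducing existence from
approximate optimality conditions is also a known strategy. Barbu and
Iannelli \cite{BI} carry it out for population models with Ekeland's
variational principle, and Coron, Deng and Zhang \cite{CDZ} have
recently formulated it in general as a Palais--Smale type condition.
Our contribution is the shortcut obtained by joining the two ideas: the
gain estimate, applied to an arbitrary maximizing sequence, makes both
weak limits and variational principles unnecessary for this problem.
No result from these works is used in the proofs.

Section~\ref{sec:2} gives the bounds on the solutions. It ends with a
counterexample to a stability statement of \cite{AHT}, on which the two
theorems do not depend. In Section~\ref{sec:3}, we state the control
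problem, prove the inequality and deduce the two theorems. Conclusions
are drawn in Section~\ref{sec:4}.


\section{Well-posedness of solutions}
\label{sec:2}

We write \eqref{state} as $X'=f(X,u)$, where $X=(x,y,v,z,w)$ and $f$ is
a polynomial map. Solutions are absolutely continuous and satisfy their
equations almost everywhere. The letter $C$ denotes constants that may
depend on the data of the problem, but not on $t$ or on the controls.

We recall the basic fact about such equations \cite[Section~I.5]{Hale}.
Suppose that $F(t,X)$ is measurable in $t\in[0,t_f]$, and is bounded and
Lipschitz in $X$ on bounded sets, uniformly in $t$. Then an initial
value problem for $X'=F(t,X)$ has a unique maximal solution. If this
solution is bounded, it is defined on all of $[0,t_f]$.

\begin{proposition}
\label{prop:state}
For each $u\in U$, problem \eqref{state}--\eqref{initial} has a unique
solution $X$ on $[0,t_f]$. Its components are nonnegative and
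$|X|\le C$. If $\tilde X$ is the solution for $\tilde u\in U$, then
\begin{equation}
\label{dependence}
\max_{[0,t_f]}|\tilde X-X|\le C\int_0^{t_f}|\tilde u-u|\,dt.
\end{equation}
\end{proposition}

\begin{proof}
Replace $y$ by $|y|$ in the third equation and take the maximal
solution. Each component satisfies an equation $\phi'=b(t)\phi+r(t)$
with $\phi(0)\ge0$, so by variation of constants it is nonnegative if
$r\ge0$. This applies to $x$ with $r=\lambda$, to $v$ with
$r=aN(1-u_2)|y|$, to $z$ and $w$ with $r=0$, and then to $y$ with
$r=\beta(1-u_1)xv$. Hence $X$ solves the original system, and
\[
(x+y)'\le\lambda,\qquad v'\le aNy,\qquad
z'\le(cxy)z,\qquad w'\le(gxv)w.
\]
Read from left to right, these inequalities bound $x+y$, $v$, $z$ and
$w$ for $t\le t_f$, independently of $u$. So $X$ is defined on
$[0,t_f]$, and it is unique by the fact recalled above. Since $f$ is
Lipschitz on bounded sets,
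\[
|\tilde X(t)-X(t)|
\le C\int_0^t\bigl(|\tilde X-X|+|\tilde u-u|\bigr)\,d\tau,
\]
and Gronwall's lemma gives \eqref{dependence}.
\end{proof}

\begin{remark}[not used in the sequel]
We need nothing about the steady states of the untreated model ($u=0$),
but one statement about them requires correction. Proposition~6(2) of
\cite{AHT} asserts that the steady state with five positive components
is locally asymptotically stable whenever it exists. Take
\[
\lambda=\alpha=300,\quad d=h=100,\quad g=3,\quad \beta=N=2,\quad
a=p=\mu=q=c=1,
\]
which lie outside the biological ranges tabulated in \cite{AHT}. Then
$(1,100,100,1,1)$ is a steady state, with Jacobian matrix
\[
\begin{pmatrix}
-300&0&-2&0&0\\
200&-2&2&-100&0\\
0&2&-2&0&-100\\
100&1&0&0&0\\
300&0&3&0&0
\end{pmatrix}.
\]
The characteristic polynomial $\zeta^5+a_1\zeta^4+\dots+a_5$ has
coefficients
\[
(a_1,\dots,a_5)=(304,\ 1600,\ 61600,\ 110000,\ 3000000).
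\]
If all roots had nonpositive real part, the Routh--Hurwitz criterion and
continuity would give $(a_1a_2-a_3)(a_3a_4-a_2a_5)\ge(a_1a_4-a_5)^2$.
The left side is less than $8.4\cdot10^{14}$ and the right side exceeds
$9.2\cdot10^{14}$. This steady state is therefore unstable.
\end{remark}


\section{Optimal control}
\label{sec:3}

We first attach adjoint variables to every admissible control, optimal
or not. They indicate a direction in which the control can be improved,
and both theorems follow from the size of the improvement.


\subsection{The optimization problem}
\label{sec:3:1}

Fix weights $A_1,A_2>0$. The problem of \cite{AHT} is to maximize
\begin{equation}
\label{objective}
J(u)=\int_0^{t_f}\Bigl(x+z+w-\frac{A_1}{2}u_1^2-\frac{A_2}{2}u_2^2\Bigr)dt
\end{equation}
over $u\in U$, subject to \eqref{state}--\eqref{initial}. By
Proposition~\ref{prop:state}, the number $J^*=\sup_U J$ is finite. We
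use the inner product
\[
\langle k,l\rangle=\int_0^{t_f}(A_1k_1l_1+A_2k_2l_2)\,dt,
\]
whose norm $\|\cdot\|$ is equivalent to the $L^2$ norm. For
$\Lambda=(\lambda_1,\dots,\lambda_5)$, the Hamiltonian is the polynomial
\[
H(X,u,\Lambda)=\frac{A_1}{2}u_1^2+\frac{A_2}{2}u_2^2-x-z-w
+\Lambda\cdot f(X,u).
\]

Given $u\in U$ with state $X$, define its adjoint $\Lambda$ by
\begin{equation}
\label{adjoint}
\Lambda'=-H_X(X,u,\Lambda),\qquad \Lambda(t_f)=0.
\end{equation}
This is a linear system whose coefficients and forcing term are bounded
by $C$. It thus has a unique solution on $[0,t_f]$, and $|\Lambda|\le C$
by Gronwall's lemma. Differentiating $H$ in the controls gives
$H_{u_i}=A_i(u_i-s_i)$, where
\begin{equation}
\label{s}
s_1=\frac{\beta(\lambda_2-\lambda_1)xv}{A_1},\qquad
s_2=\frac{aN\lambda_3y}{A_2}.
\end{equation}
We put $s=(s_1,s_2)$ and define $Tu\in U$ by
\begin{equation}
\label{T}
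(Tu)_i=\min\bigl(1,\max(0,s_i)\bigr),\qquad i=1,2.
\end{equation}


\subsection{The main inequality}
\label{sec:3:2}

The next result says that $Tu$ is always regular, and that it is close
to $u$ when $u$ is nearly optimal.

\begin{proposition}
\label{prop:main}
The functions $Tu$, $u\in U$, have a common Lipschitz constant on
$[0,t_f]$. Moreover, there is a constant $K$ such that
\begin{equation}
\label{main}
\|Tu-u\|^2\le4K\bigl(J^*-J(u)\bigr)\qquad\text{for all }u\in U.
\end{equation}
\end{proposition}

\begin{proof}
Since $|X|,|\Lambda|\le C$, equations \eqref{state} and \eqref{adjoint}
give $|X'|,|\Lambda'|\le C$. Hence $|s'|\le C$ by \eqref{s}. The
truncation \eqref{T} does not increase Lipschitz constants, which proves
the first assertion.

Now let $u$ and $u+k$ belong to $U$, with states $X$ and $X+\xi$, and
let $\Lambda$ be the adjoint of $u$. By the definition of $H$,
\[
J(u+k)-J(u)=\int_0^{t_f}
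\bigl[\Lambda\cdot\xi'-H(X+\xi,u+k,\Lambda)+H(X,u,\Lambda)\bigr]dt.
\]
All arguments of $H$ lie in a fixed ball, so Taylor's formula at
$(X,u,\Lambda)$ gives
\[
H(X+\xi,u+k,\Lambda)-H(X,u,\Lambda)
\le H_X\cdot\xi+H_u\cdot k+C\bigl(|\xi|^2+|k|^2\bigr).
\]
As $H_X=-\Lambda'$, it follows that
\[
J(u+k)-J(u)\ge\int_0^{t_f}
\bigl[(\Lambda\cdot\xi)'-H_u\cdot k-C\bigl(|\xi|^2+|k|^2\bigr)\bigr]dt.
\]
The first term integrates to zero, because $\xi(0)=0$ and
$\Lambda(t_f)=0$. The second integrates to $\langle s-u,k\rangle$. For
the third, $\max|\xi|\le C\|k\|$ by \eqref{dependence} and the
Cauchy--Schwarz inequality. Thus, with a constant $K\ge1$ independent of
$u$ and $k$,
\begin{equation}
\label{increment}
J(u+k)-J(u)\ge\langle s-u,k\rangle-K\|k\|^2.
\end{equation}

At every time, $\bigl(s_i-(Tu)_i\bigr)\bigl((Tu)_i-u_i\bigr)\ge0$.
Indeed, both factors are nonnegative if $s_i>1$, both are nonpositive if
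$s_i<0$, and otherwise the first one vanishes. Therefore
\[
\langle s-u,Tu-u\rangle\ge\|Tu-u\|^2.
\]
Take $k=(Tu-u)/(2K)$. Then $u+k\in U$ by convexity, and
\eqref{increment} yields
\[
J^*-J(u)\ge\Bigl(\frac1{2K}-\frac1{4K}\Bigr)\|Tu-u\|^2,
\]
which is \eqref{main}.
\end{proof}


\subsection{Existence of an optimal control pair}
\label{sec:3:3}

Applying \eqref{main} along a maximizing sequence gives Theorem~4.1 of
\cite{AHT}.

\begin{theorem}
\label{thm:existence}
Let the parameters and initial values in \eqref{state}--\eqref{initial}
be nonnegative, and let $t_f,A_1,A_2\in(0,\infty)$. Then the functional
\eqref{objective} attains its maximum over $U$ at some pair
$u^*=(u_1^*,u_2^*)$.
\end{theorem}

\begin{proof}
Choose $u^n\in U$ with $J(u^n)\to J^*$. The functions $Tu^n$ take values
in $[0,1]^2$ and have a common Lipschitz constant. By the
Arzel\`a--Ascoli theorem, after passing to a subsequence, they converge
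uniformly to some $u^*\in U$. By \eqref{main}, $\|Tu^n-u^n\|\to0$, so
$\|u^n-u^*\|\to0$. The states then converge uniformly by
\eqref{dependence}, and $J(u^*)=\lim J(u^n)=J^*$.
\end{proof}


\subsection{The optimality system}
\label{sec:3:4}

Applying \eqref{main} at an optimal control gives Theorem~4.2 of
\cite{AHT}.

\begin{theorem}
\label{thm:system}
Under the assumptions of Theorem~\ref{thm:existence}, let
$u^*=(u_1^*,u_2^*)\in U$ be any maximizer of $J$, with state
$(x^*,y^*,v^*,z^*,w^*)$. Then there are absolutely continuous functions
$\lambda_1,\dots,\lambda_5$, all vanishing at $t_f$, such that almost
everywhere on $[0,t_f]$,
\begin{equation}
\label{adjoint:explicit}
\left\{
\begin{aligned}
\lambda_1'&=1+d\lambda_1+\beta(1-u_1^*)v^*(\lambda_1-\lambda_2)
            -cy^*z^*\lambda_4-gv^*w^*\lambda_5,\\
\lambda_2'&=(a+pz^*)\lambda_2-aN(1-u_2^*)\lambda_3-cx^*z^*\lambda_4,\\
\lambda_3'&=\beta(1-u_1^*)x^*(\lambda_1-\lambda_2)
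            +(\mu+qw^*)\lambda_3-gx^*w^*\lambda_5,\\
\lambda_4'&=1+py^*\lambda_2+(h-cx^*y^*)\lambda_4,\\
\lambda_5'&=1+qv^*\lambda_3+(\alpha-gx^*v^*)\lambda_5,
\end{aligned}
\right.
\end{equation}
and
\begin{equation}
\label{controls}
\begin{aligned}
u_1^*&=\min\Bigl(1,\max\Bigl(0,
        \frac{\beta(\lambda_2-\lambda_1)x^*v^*}{A_1}\Bigr)\Bigr),\\
u_2^*&=\min\Bigl(1,\max\Bigl(0,\frac{aN\lambda_3y^*}{A_2}\Bigr)\Bigr).
\end{aligned}
\end{equation}
After a change on a null set, $u^*$ is Lipschitz and these equations
hold at every $t\in[0,t_f]$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the adjoint of $u^*$. System \eqref{adjoint:explicit}
is \eqref{adjoint} written in components. Since $J(u^*)=J^*$, inequality
\eqref{main} gives $u^*=Tu^*$ almost everywhere, which is
\eqref{controls}. Replacing $u^*$ by the Lipschitz function $Tu^*$
changes neither the state nor the adjoint. The right-hand sides of
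\eqref{state} and \eqref{adjoint:explicit} are then continuous, so the
equations hold everywhere.
\end{proof}

The minimum condition of Pontryagin's principle is contained in
\eqref{controls}. Indeed, $H$ differs from
$\frac12\sum_iA_i(u_i-s_i)^2$ by a term free of $u$, so its minimizer
over $[0,1]^2$ is the truncation of $s$. Like the two theorems of
\cite{AHT}, ours do not assert that the optimal pair is unique.


\section{Conclusion}
\label{sec:4}

We have reproved the existence and the characterization of optimal
treatments for the HIV model of \cite{AHT}, under the original
assumptions. Four differential inequalities bound the solutions on the
treatment interval. One Taylor expansion of the Hamiltonian then gives
\eqref{main}. This is the computation normally spent on the necessary
conditions alone. Because its constant is uniform over $U$, it also
gives existence, at the price of a single use of the Arzel\`a--Ascoli
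theorem.


\end{document}
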